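# Learning and Model Predictive Control for Tracking Unknown, Switching, and Reactive Targets with Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model predictive control (MPC) of a nonlinear robot that tracks a target whose dynamics are unknown and may switch. Navsalkar, Zhou, and Tzoumas (2026) proved an expected regret of $O(T^{3/4})$ against the clairvoyant MPC policy, for targets that ignore the robot. We give a deterministic method whose regret is bounded by a constant independent of $T$, under weaker assumptions. With $M$ features, $\kappa$ switches, and total squared modeling error $\mathcal E$, its regret is $O((\kappa+1)\sqrt M+\sqrt{T\mathcal E})$. We prove that no causal controller does better. We then allow the target to react to the robot, a case that the earlier work left open. Bounded regret remains achievable for fixed, exactly modeled dynamics. With switches and errors, randomized probing achieves $O(\sqrt{(\kappa+1)T}+\sqrt{T\mathcal E})$ in expectation, which is optimal for $\kappa\ge1$. The bounds have no logarithmic factors in $T$, and the methods know neither $\kappa$ nor $\mathcal E$.

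## 1 Introduction

A robot that follows a pedestrian or pursues another vehicle plans against a forecast of the target's motion. The law of that motion is rarely known in advance. It may change during the task, and it often depends on what the robot does.

Such tasks are usually addressed by (i) planning for the worst case, (ii) training a predictor offline, or (iii) learning a predictor online. In the third category, Navsalkar et al. (2026) train several random Fourier feature (RFF) predictors by gradient descent, select among them with an expert algorithm, and pass the selected forecast to MPC. Their main theorem bounds the expected regret by $O(T^{3/4})$ when one predictor can represent the target exactly. To our knowledge, this is the best published guarantee for the problem. It has no matching lower bound, and it excludes targets that react to the robot.

*Contributions:* We determine the optimal regret for both kinds of target. The table gives the rates for Lipschitz MPC laws, with the look-ahead and the number of predictors fixed. The dependence on $M$ is shown only for our non-reactive results.

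| Target | Navsalkar et al. | This paper | Lower bound |
|---|---|---|---|
| Non-reactive, fixed, exact | $T^{3/4}$ | $\sqrt M$ | $\sqrt M$ |
| Non-reactive, switches and errors | $\sqrt{\kappa+1}\,T^{3/4}+\sqrt{T\mathcal E}+\tilde O((\kappa+1)\sqrt T)$ | $(\kappa+1)\sqrt M+\sqrt{T\mathcal E}$ | $(\kappa+1)\sqrt M+\sqrt{T\mathcal E}$ |
| Reactive, fixed, exact | none | $1$ | $1$ |
| Reactive, switches and errors | none | $\sqrt{(\kappa+1)T}+\sqrt{T\mathcal E}$ | $\sqrt{\kappa T}+\sqrt{T\mathcal E}$ |

A single switch therefore costs a constant if the target is known to ignore the robot, and order $\sqrt T$ if it may react. We also weaken two hypotheses. The MPC law need only be Hölder continuous. For non-reactive targets and Lipschitz MPC laws, exact representation by finitely many features can be replaced by membership in the Gaussian kernel space.

*Comparison with Navsalkar et al. (2026):* We keep their problem, their multi-step predictors, and their reduction from regret to forecast errors. They bound the squared forecast errors by $O(\sqrt T)$ and then apply the Cauchy–Schwarz inequality. We bound the errors directly in the power that enters the regret, by weighting each sample according to its residual. Their analysis also treats the target trajectory as a fixed sequence. A reactive target follows a different trajectory under each controller, so accurate prediction along the realized trajectory is not enough. We show that a short list of probing plans controls the forecast error of every plan. A single restart counter then tunes both the probing rate and the tolerance to modeling error.

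*Structure of the Paper:* Section 2 reviews related work, and Section 3 states the problem. Section 4 outlines the method, and Sections 5–7 describe its modules. Section 8 gives the guarantees, and Section 9 concludes. The proofs are in the Appendix (Section 10). We report no experiments.

## 2 Related Work

**Online learning for control.** For linear robots, Foster and Simchowitz (2020) obtain polylogarithmic regret against linear policies. Tsiamis et al. (2024) obtain logarithmic regret for tracking targets with fixed linear dynamics. For nonlinear MPC with RFF models, Zhou and Tzoumas (2025) and Navsalkar et al. (2026) obtain $O(T^{3/4})$.

**Horizon-free prediction.** Bounded cumulative error on exact data is known for linear models (Cai et al. 2026), for the Gaussian kernel (Iwazaki 2025), and for classes with a finite entropy integral (Doron-Arad et al. 2026). Sakaue (2026) gives an optimal error-tolerant bound for convex losses in finite dimension. Inserted into the reduction of Navsalkar et al., such results would already remove $T$ for a fixed non-reactive target. They do not give lower bounds for controllers, and they do not address reactive targets. Our learner uses the trace-power potential of Cai et al. with a different, residual-dependent weight. It tolerates errors under the nonconvex losses that Hölder MPC laws require, and it extends to kernel spaces. Dead zones and covariance resetting are classical (Goodwin and Sin 1984).

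**Exploration and switching.** Kakade et al. (2020) treat nonlinear dynamics that are linear in known features, with episodic resets and no switching. Minasyan et al. (2022) treat unknown time-varying linear systems. We compete with receding-horizon MPC on a single nonlinear trajectory. For exact reactive models, we use the explore-on-disagreement principle of Li et al. (2008). For switching models, we use barycentric spanners (Awerbuch and Kleinberg 2008) and an exploration rate that grows with the number of restarts (Auer et al. 2019). Our reactive lower bound adapts the switching-bandit argument of Garivier and Moulines (2011).

## 3 Tracking Unknown and Reactive Targets With Model Predictive Control

The robot and the target evolve as
$$x_{t+1}=f(x_t)+g(x_t)u_t,\qquad y_{t+1}=h_t(z_t)\in\mathbb R^{d_y}.$$
The maps $f,g$ are known and locally Lipschitz, and $u_t$ lies in a compact set $\mathcal U$. The continuous maps $h_1,h_2,\dots$ are unknown and fixed in advance. Their argument $z_t\in\mathbb R^{d_z}$ is a window of recent states:

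- The target is *non-reactive* if $z_t=y_{t-\tau:t}$.
- The target is *reactive* if $z_t=(x_{t-\tau:t},y_{t-\tau:t})$.

The states are measured, and the initial window is given. The stage cost is $c(x,y,u)=\|x-y\|_Q^2+\|u\|_R^2$, with $Q\succeq0$ and $R\succ0$.

A *plan* at time $t$ is an input sequence $v=(v_t,\dots,v_{t+N-1})\in\mathcal U^N$. Let $x_k(v),y_k(v),z_k(v)$ be the states it would produce from the current state. Given forecasts $\hat y_k(v)$, with $\hat y_t=y_t$, MPC applies the first input of a solution to
$$\min_{v\in\mathcal U^N}\ \sum_{k=t}^{t+N-1}c\big(x_k(v),\hat y_k(v),v_k\big).\tag{1}$$
Ties are broken by a fixed rule that depends only on the objective. The clairvoyant policy $\pi^\star$ uses $\hat y_k(v)=y_k(v)$. We write $u_t^\star$ for the input that $\pi^\star$ would choose at the state our controller has reached at time $t$.

**Definition 1 (Dynamic Regret).** Let $J_T(\pi)=\sum_{t=1}^Tc(x_t,y_t,u_t)$, evaluated along the closed loop of $\pi$. Then
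$$\operatorname{Regret}^D_T=J_T(\pi)-J_T(\pi^\star).$$

For non-reactive targets, this is the regret of Navsalkar et al. For reactive targets, each policy faces the target trajectory that it induces.

**Problem 1.** Choose the inputs causally so that $\operatorname{Regret}^D_T$ is as small as possible.

## 4 Overview of the Method

The method has three modules in addition to MPC:

- *Learning* trains each of $P$ predictors by residual-weighted least squares.
- *Selection* combines the predictors into an ensemble and restarts it when all of them have failed.
- *Probing*, used only for reactive targets, tests the target's response to plans that MPC might not try.

For a non-reactive target, each $j\in\{0,\dots,N-1\}$ has its own feature maps $\Psi^{1,j},\dots,\Psi^{P,j}$ for predicting $y_{t+1+j}$ from $z_t$. This label arrives $j+1$ steps later. Following Weinberger and Ordentlich (2002), we keep $j+1$ copies of the ensemble and assign time $t$ to copy $t\bmod(j+1)$. Each copy then receives the sample $(z_t,y_{t+1+j})$ before its next forecast is due. There are at most $N^2$ copies, and $N$ of them are used at each step.

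## 5 Residual-Weighted Online Learning

### 5.1 Motion Models

A predictor has the form $z\mapsto\Psi(z)\alpha$, where $\alpha\in\mathbb R^d$ and $\|\Psi(z)\|\le1$ in operator norm. For RFF (Rahimi and Recht 2007),
$$\Psi(z)=M^{-1/2}\big[W_1\phi(w_1^\top z+b_1),\ \dots,\ W_M\phi(w_M^\top z+b_M)\big].\tag{2}$$
Here $\phi:\mathbb R\to[-1,1]$ is $1$-Lipschitz, the matrices $W_i\in\mathbb R^{d_y\times d_1}$ are scaled so that $\|W_i\|\le1$, and $d=Md_1$.

Let $B$ be a known bound on both $\|y_t\|$ and the norm of the parameters we compare with. The models $\frac1M\sum_iW_i\phi(w_i^\top z+b_i)\alpha_i$ with $\|\alpha_i\|\le B$, used by Navsalkar et al., all have the form $\Psi(z)\alpha$ with $\|\alpha\|\le B$.

Let $\gamma\in(0,1]$ be the Hölder exponent of the MPC law (Assumption 3), and put $\beta=\gamma/(2-\gamma)$. Let $\Gamma\ge1$ be such that each feature map in use has a matrix $G\succ0$ satisfying
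$$\Psi(z)^\top\Psi(z)\preceq G\ \text{ for all } z \text{ that occur},\qquad \operatorname{tr}(G^\beta)\le\beta\Gamma.\tag{3}$$
The choice $G=I$, $\Gamma=d/\beta$ is always valid. The algorithms use $\Gamma$ only through
$$K=(4B)^\gamma\big(\Gamma^{1-\gamma/2}+\ln P\big).$$
For $\gamma=1$ and $G=I$, this is $K=4B(\sqrt d+\ln P)$.

### 5.2 Parameter Update

**Algorithm 1 (One predictor).** Start with $\hat\alpha=0$ and $\Sigma=(B^2/K)I$. Given a sample $(z,y)$ and a dead zone $\nu\ge0$:

1. Compute $r=\|y-\Psi(z)\hat\alpha\|$.
2. If $r\le\nu$, record the loss $l=0$ and make no update.
3. Otherwise record $l=r^\gamma$ and set
$$\psi=\frac{\Psi(z)^\top(y-\Psi(z)\hat\alpha)}{r},\qquad D=r^{2-\gamma}+\psi^\top\Sigma\psi,$$
$$\hat\alpha\leftarrow\hat\alpha+\frac{r\,\Sigma\psi}{D},\qquad \Sigma\leftarrow\Sigma-\frac{\Sigma\psi\psi^\top\Sigma}{D}.$$

This is recursive least squares along the residual direction, with weight $r^{\gamma-2}$. Small residuals receive large weights, so a small persistent error is corrected before it accumulates. The rank-one update costs $O(d^2)$ operations.

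## 6 Adaptive Selection and Restart of Predictors

The ensemble uses exponential weights (Littlestone and Warmuth 1994) with the constant rate $\lambda=(4B)^{-\gamma}$.

**Algorithm 2 (Ensemble).** The input is a sequence of dead zones $\nu_1\le\nu_2\le\cdots$. In epoch $m=1,2,\dots$:

1. Reset all predictors and set their cumulative losses $S^p$ to zero.
2. Call predictor $p$ *active* while $S^p\le6K$. Give the active predictors probabilities $\Delta^p\propto e^{-\lambda S^p}$.
3. On each sample, run Algorithm 1 with dead zone $\nu_m$ for every active $p$, and add its loss $l^p$ to $S^p$.
4. When no predictor is active, the epoch is *completed* and the next one begins.

For a non-reactive target, let $\hat y^p$ be the forecast of the active predictor $p$. The ensemble selects an active $p'$ minimizing $\sum_p\Delta^p\|\hat y^{p'}-\hat y^p\|^\gamma$. It sends to MPC the projection of $\hat y^{p'}$ onto the ball of radius $B$. A copy that makes $T'$ forecasts by time $T$ uses
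$$\nu_m=(mK/T')^{1/\gamma}.\tag{4}$$

## 7 Probing Reactive Targets

For reactive targets we use one-step feature maps $\Psi^1,\dots,\Psi^P$ of the form (2). A model $\hat h$ produces forecasts by the rollout $\hat y_{s+1}(v)=\hat h(\hat z_s(v))$. Here $\hat z_s(v)$ is $z_s(v)$ with the target states after time $t$ replaced by their forecasts.

A *probe* executes all $N$ inputs of a plan. A *decision time* is a time at which no probe is in progress.

**Algorithm 3 (Fixed, exact dynamics).** At each decision time, consider all models $\Psi^p\alpha$, $\alpha\in\mathbb R^d$, that reproduce every transition observed so far. If two of them give different forecasts for some plan, probe with that plan. Otherwise apply MPC with their common forecasts.

With switches or errors, past data no longer certify a model, and the controller must keep testing it. Let $\varphi(z)\in\mathbb R^{PM}$ collect the scalar features $\phi(w_i^\top z+b_i)$ of all predictors.

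Every compact set in $\mathbb R^{PM}$ has a *barycentric spanner*. This is a subset of at most $PM$ points such that every point of the set is a linear combination of them with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008). For each active predictor and each $s\in\{t,\dots,t+N-1\}$, choose plans that give a spanner of $\{\varphi(\hat z_s(v)):v\in\mathcal U^N\}$. Let $\mathcal V_t$ be the set of all these plans, so that $1\le|\mathcal V_t|\le NP^2M$.

**Algorithm 4 (Switching, inexact dynamics).** Run one ensemble with
$$q_m=\sqrt{m/T},\qquad \nu_m=(Kq_m)^{1/\gamma}.$$
At a decision time $t$ in epoch $m$:

1. If $t\le T-N$, probe with probability $q_m$. To do so, draw $v\in\mathcal V_t$ and $s\in\{t,\dots,t+N-1\}$ uniformly and independently. Execute $v$, and then give the ensemble the single sample $(z_s,y_{s+1})$.
2. If no probe is started, draw $p\sim\Delta$ and apply MPC with the model $\Psi^p\hat\alpha^p$. The ensemble is not updated.

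Algorithms 3 and 4 require global searches over plans, as does exact nonlinear MPC. We make no claim about their running time.

## 8 Performance Guarantees

We first treat non-reactive targets, then reactive targets, and finally lower bounds.

**Assumption 1 (Bounded States).** Along every run of the controller in question, $\|y_t\|\le B$, and a fixed compact set $\mathcal X$ contains $x_t$ and $f(x_t)+g(x_t)\mathcal U$.

For Algorithms 3 and 4, this assumption includes the probes. If MPC restricts its plans to a compact set depending on $x_t$, for example to enforce state constraints, that set can replace $\mathcal U^N$ throughout. The probes then obey the same constraints.

Let $V_t^\star(x)$ be the cost of $\pi^\star$ over times $t,\dots,T$ when the current robot state is $x$ and all other current and past states have their realized values. Set $V^\star_{T+1}=0$.

**Assumption 2 (Lipschitz Value Function).** Each $V_t^\star$ is $L_V$-Lipschitz on $\mathcal X$, with $L_V$ independent of $t$, $T$, and the realized states.

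**Assumption 3 (Hölder Control Input).** Whenever $u_t$ is computed by (1),
$$\|u_t-u_t^\star\|\le L_\pi\max_{v\in\mathcal U^N}\sum_{k=t+1}^{t+N}\|y_k(v)-\hat y_k(v)\|^\gamma .$$

For non-reactive targets, nothing in the sum depends on $v$. With $\gamma=1$, Assumptions 1–3 are then those of Navsalkar et al., applied to our controller.

The exponent $\gamma=1/2$ follows from quadratic growth alone. Suppose that the rollouts are bounded and that the true MPC objective exceeds its minimum by at least $\mu\|v-v^\star\|^2$, for a fixed $\mu>0$. Then the solution $\hat v$ of (1) has $\mu\|\hat v-v^\star\|^2$ at most twice the uniform difference between the two objectives. That difference is at most a constant times the largest forecast error.

**Assumption 4 (Exact Predictor).** There are $p$ and $\alpha^j$, with $\|\alpha^j\|\le B$, such that $y_{t+1+j}=\Psi^{p,j}(z_t)\alpha^j$ for all $t\le T$ and $j<N$.

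Define
$$L_u=2\|R\|\max_{u\in\mathcal U}\|u\|+L_V\max_{x\in\mathcal X}\|g(x)\|,\qquad L=L_uL_\pi .$$

**Theorem 1 (Bounded Regret).** For a non-reactive target, under Assumptions 1–4, the method of Sections 4–6 satisfies
$$\operatorname{Regret}_T^D\le45\,LN^2K .$$
The same bound holds with $\nu_m\equiv0$, in which case $T$ need not be known.

Next, partition $\{1,\dots,T\}$ into $\kappa+1$ intervals $I_k$. On each, choose any predictor $p_k$ and parameters with $\|\alpha_k^j\|\le B$. For $t\in I_k$ define
$$\epsilon_t^j=y_{t+1+j}-\Psi^{p_k,j}(z_t)\alpha_k^j,\qquad \mathcal E=\sum_{t=1}^T\sum_{j=0}^{N-1}\|\epsilon_t^j\|^2 .$$

**Corollary 1 (Errors and Switching).** For a non-reactive target, under Assumptions 1–3, the method with dead zones (4) satisfies, for all such choices simultaneously,
$$\operatorname{Regret}_T^D\le45\,LN^2K(\kappa+1)+68\,L\,(NT)^{1-\gamma/2}\mathcal E^{\gamma/2}.$$

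For $\gamma=1$, the bound is $O((\kappa+1)\sqrt M+\sqrt{T\mathcal E})$. The average regret vanishes whenever $\kappa$ and $\mathcal E$ are $o(T)$. The earlier bound requires $\kappa=o(\sqrt T)$.

**Corollary 2 (Gaussian Kernel).** Let $\gamma=1$, $\phi=\cos$, and $W_i=I$. Theorem 1 and Corollary 1 hold with $\Gamma$ equal to the largest value, over the feature maps, of
$$\frac{d_y}M\sum_{i=1}^M\prod_{k=1}^{d_z}\big(2+8B^2w_{ik}^2\big).$$
They also hold for the untruncated model $\Psi(z)\alpha=\mathbb E[\cos(w^\top z+b)\,\alpha(w,b)]$, where $w\sim\mathcal N(0,\varsigma^2I)$, $b$ is uniform on $[0,2\pi)$, and $\|\alpha\|$ is the $L^2$ norm. In that case
$$\Gamma=d_y(2+8B^2\varsigma^2)^{d_z}.$$

For the untruncated model, Assumption 4 asks only that the multi-step maps lie in a ball of the kernel space. No approximation error has to be assumed away. Algorithm 1 can then be run with kernel evaluations, at a cost that grows with the number of stored samples.

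For a reactive target, choose intervals $I_k$ as above and one-step models $\bar h_t=\Psi^{p_k}\alpha_k$ for $t\in I_k$, with $\|\alpha_k\|\le B$. Let $\epsilon_t$ be the supremum of $\|h_t(z)-\bar h_t(z)\|$ over the $z$ reachable at time $t$. In this case, put $\mathcal E=\sum_{t=1}^T\epsilon_t^2$.

**Theorem 2 (Reactive Targets).**

(a) Suppose that Assumptions 1–2 hold and that $h_t=\Psi^p\alpha$ for all $t$, for some $p$ and $\alpha$. Then Algorithm 3 satisfies, for every $T$,
$$\operatorname{Regret}_T^D\le L_u\operatorname{diam}(\mathcal U)\,NP(d+1).$$

(b) Under Assumptions 1–3, Algorithm 4 satisfies, for every fixed choice of intervals and models,
$$\mathbb E\big[\operatorname{Regret}_T^D\big]\le C\Big(\sqrt{(\kappa+1)T}+T^{1-\gamma/2}\mathcal E^{\gamma/2}\Big).$$
The constant $C$ depends only on $L_u,L_\pi,\operatorname{diam}(\mathcal U),\gamma,B,K,N,P,M$, and $\max_i\|w_i\|$.

The constant $C$ in our proof is exponential in $N$, because forecasts are rolled out recursively.

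**Remark 1 (Sparse Errors).** Let $\gamma=1$ and $d<\infty$. If the learner of Sakaue (2026) replaces Algorithm 1, the error terms in Corollary 1 and Theorem 2(b) sharpen to $135L\sum_{t,j}\|\epsilon^j_t\|$ and $C\sum_t\epsilon_t$, respectively.

The next result applies to all causal controllers, including randomized ones and those not based on MPC. The controller may know the robot, the features, $T$, $\kappa$, and the error budget.

**Theorem 3 (Fundamental Limits).** The following hold on instances with $P=1$, $B=4$, and cosine features, which satisfy Assumptions 1–3 with $\gamma=1$ and absolute constants.

(a) Let $M\ge6$ be a multiple of $3$, $T\ge(\kappa+1)M$, and $0\le\bar{\mathcal E}\le T$. There are a robot and features, with $N=2$, such that every controller has
$$\mathbb E\big[\operatorname{Regret}_T^D\big]\ge\tfrac17\Big((\kappa+1)\sqrt M+\sqrt{T\bar{\mathcal E}}\Big)$$
against some non-reactive target with at most $\kappa$ switches and $\mathcal E\le\bar{\mathcal E}$.

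(b) Let $1\le\kappa\le T-2$. There are a robot and features, with $N=3$ and $M=2$, such that every controller has
$$\mathbb E\big[\operatorname{Regret}_T^D\big]\ge\tfrac1{12}\sqrt{\kappa(T-2)}-2$$
against some reactive target with at most $\kappa$ switches and $\mathcal E=0$.

For $\gamma=1$, Corollary 1 is thus optimal jointly in $T,\kappa,M,\mathcal E$ over the model class of Section 5.1. The frequencies in (a) are worst-case, so there is no conflict with Corollary 2. The error instance in (a) can also be viewed as a reactive target that ignores the robot. Hence Theorem 2(b) is optimal in $T,\kappa,\mathcal E$ for $\gamma=1$ and $\kappa\ge1$, with the qualification that the features of the error instance depend on $\bar{\mathcal E}/T$. We do not claim optimality in $N$ or $P$, or of the error term when $\gamma<1$.

## 9 Conclusion

Learning-based MPC can track an unknown non-reactive target with a constant loss per switch, plus an unavoidable term for modeling error. For reactive targets, bounded regret persists under fixed, exact dynamics, while $\kappa\ge1$ switches cost order $\sqrt{\kappa T}$.

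*Future work:* Three questions remain: the optimal dependence on $N$, real-time computation of the probing plans, and reactive targets in infinite-dimensional kernel spaces.

## 10 Appendix

### 10.1 Proof of Theorem 1

We begin with the performance-difference argument of Navsalkar et al., in a form valid for both kinds of target. Telescoping gives
$$\operatorname{Regret}_T^D=\sum_{t=1}^T\big[c(x_t,y_t,u_t)+V^\star_{t+1}(x_{t+1})-V_t^\star(x_t)\big].$$
The input at time $t$ affects neither $y_{t+1}$ nor any earlier state. Hence, with the same function $V^\star_{t+1}$,
$$V_t^\star(x_t)=c(x_t,y_t,u_t^\star)+V_{t+1}^\star\big(f(x_t)+g(x_t)u_t^\star\big).$$
Assumptions 1 and 2 now give
$$\operatorname{Regret}_T^D\le L_u\sum_{t=1}^T\|u_t-u_t^\star\|.\tag{5}$$

The following two lemmas hold for every sequence of samples $(z_i,y_i)$ with $\|y_i\|\le B$.

**Lemma 1 (One Predictor).** Let $\|\alpha\|\le B$. After any number of samples, Algorithm 1 satisfies
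$$\sum_il_i\le4K+2\sum_{i:\,l_i>0}\frac{\|y_i-\Psi(z_i)\alpha\|^2}{r_i^{2-\gamma}},\qquad \|\hat\alpha\|^2\le\frac{B^2}K\sum_il_i .$$

**Lemma 2 (One Epoch).** In Algorithm 2:

1. Every active predictor has $\|\hat\alpha^p\|\le3B$.
2. The samples of any epoch satisfy $\sum_i\sum_p\Delta_i^pl_i^p\le14K$, where $\Delta_i$ is the distribution just before sample $i$.
3. If epoch $m$ is completed, its samples satisfy $\sum_i\|y_i-\Psi^p(z_i)\alpha\|^2>K\nu_m^{2-\gamma}$ for every $p$ and every $\|\alpha\|\le B$.

Consider one forecast $\hat y$ with label $y$. The function $\|\cdot-\cdot\|^\gamma$ is a metric. Since a minimum is at most an average, the selected predictor $p'$ satisfies
$$\sum_p\Delta^p\|\hat y^{p'}-\hat y^p\|^\gamma\le\sum_{p,p''}\Delta^p\Delta^{p''}\|\hat y^{p''}-\hat y^p\|^\gamma\le2\sum_p\Delta^p\|y-\hat y^p\|^\gamma .$$
Projection does not increase the distance to $y$. So, in epoch $m$, the triangle inequality gives
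$$\|y-\hat y\|^\gamma\le3\sum_p\Delta^p\|y-\hat y^p\|^\gamma\le3\Big(\sum_p\Delta^pl^p+\nu_m^\gamma\Big).$$

Suppose that the $T'$ forecasts of a copy occupy $n$ epochs. By Lemma 2(2), with either (4) or zero dead zones,
$$\sum\|y-\hat y\|^\gamma\le3\big(14nK+T'\nu_n^\gamma\big)\le45nK.\tag{6}$$
Under Assumption 4, Lemma 2(3) shows that no epoch is completed, so $n=1$. Sum (6) over the at most $N^2$ copies, and apply (5) and Assumption 3. ∎

### 10.2 Proof of Corollary 1

Fix a copy, and let $\mathcal E'$ be the part of $\mathcal E$ belonging to its forecasts. Call a completed epoch *clean* if the forecast times of all its samples lie in one interval $I_k$. Different epochs cannot straddle the same boundary. If $n_0$ of the first $n-1$ epochs are clean, then
$$n\le\kappa+1+n_0.\tag{7}$$

Apply Lemma 2(3) to each clean epoch, with the model of its interval. Since $\nu_m$ is increasing,
$$\mathcal E'\ge K\sum_{m=1}^{n_0}\Big(\frac{mK}{T'}\Big)^{2/\gamma-1}\ge\frac\gamma2\,T'\Big(\frac{n_0K}{T'}\Big)^{2/\gamma}.$$
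As $(2/\gamma)^{\gamma/2}\le e^{1/e}<3/2$, it follows that $n_0K\le\frac32\,T'^{\,1-\gamma/2}\mathcal E'^{\,\gamma/2}$.

Over all copies, the $T'$ sum to $NT$ and the $\mathcal E'$ sum to $\mathcal E$. Hölder's inequality gives
$$\sum T'^{\,1-\gamma/2}\mathcal E'^{\,\gamma/2}\le(NT)^{1-\gamma/2}\mathcal E^{\gamma/2}.$$
Combine this with (5)–(7) and Assumption 3. ∎

### 10.3 Proof of Corollary 2

For $\gamma=1$, the proof of Lemma 1 works in a Hilbert space with any trace-class $G\succeq0$ satisfying (3); see Section 10.7. The other arguments do not involve the dimension. It therefore suffices to construct $G$ for $z$ in the cube $[-B,B]^{d_z}$.

For a smooth vector-valued function $F$ on $[-B,B]$, we have $\|F(z)\|\le\operatorname{avg}\|F\|+2B\operatorname{avg}\|F'\|$. Hence
$$\|F(z)\|^2\le2\operatorname{avg}\|F\|^2+8B^2\operatorname{avg}\|F'\|^2 .$$
Applying this in each coordinate of the cube gives
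$$\|F(z)\|^2\le2^{d_z}\sum_{S\subseteq\{1,\dots,d_z\}}(4B^2)^{|S|}\operatorname{avg}\|\partial_SF\|^2,$$
where $\partial_S$ differentiates once in each coordinate of $S$.

For $F=\Psi\alpha$, the right side is a quadratic form $\langle\alpha,G\alpha\rangle$, and so $\Psi(z)^\top\Psi(z)\preceq G$. The squared Hilbert–Schmidt norm of $\partial_S\Psi(z)$ is at most $d_y\,\mathbb E\prod_{k\in S}w_k^2$. Here $\mathbb E$ is the empirical average over the frequencies, or the Gaussian expectation in the untruncated case. Therefore
$$\operatorname{tr}G\le d_y\,\mathbb E\prod_{k=1}^{d_z}(2+8B^2w_k^2),$$
which gives both stated values of $\Gamma$. ∎

### 10.4 Proof of Theorem 2

**Part (a).** The true model is always consistent with the observations. When all consistent models agree on all plans, MPC therefore solves the true problem, and $u_t=u_t^\star$.

For each $p$, the consistent parameters form an affine set $\mathcal A^p\subseteq\mathbb R^d$. With $\dim\emptyset=-1$, the integer $\sum_p(1+\dim\mathcal A^p)$ is nonincreasing and lies between $1$ and $P(d+1)$.

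If a model reproduces all $N$ transitions of a probe, then, by induction, its rollout equals the observed path. So a completed probe contradicts at least one of the two models that disagreed, and the integer strictly decreases. At most $P(d+1)$ probes are therefore started. Each adds at most $N\operatorname{diam}(\mathcal U)$ to the sum in (5). ∎

**Part (b).** Below, $C$ denotes constants with the dependence stated in the theorem.

**Lemma 3 (Probes Control All Plans).** At a decision time $t\le T-N$, the model $\hat h$ of every active predictor satisfies
$$\max_v\sum_{k=t+1}^{t+N}\|y_k(v)-\hat y_k(v)\|^\gamma\le C\sum_{s=t}^{t+N-1}\Big(\epsilon_s^\gamma+\sum_{v\in\mathcal V_t}\|y_{s+1}(v)-\hat h(z_s(v))\|^\gamma\Big).$$

Let $\mathcal D$ be the set of decision times $t\le T-N$. Let $m_t$ be the epoch in force at time $t$, and put $n=m_T$. At most $t-1$ samples are received before the decision at time $t$, so $m_t\le t$ and $q_{m_t}\le1$.

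For $t\in\mathcal D$, define
$$\mu_t=\frac1{N|\mathcal V_t|}\sum_{v\in\mathcal V_t}\sum_{s=t}^{t+N-1}\sum_p\Delta^p\,l^p\big(z_s(v),y_{s+1}(v)\big),$$
where $l^p(z,y)$ is the loss that predictor $p$ would currently record on $(z,y)$. The ensemble does not change during a probe. Thus $\mu_t$ is the expected weighted loss of the sample from a probe started at $t$. The history before the random draws at time $t$ determines $\mu_t$, $m_t$, and whether $t\in\mathcal D$.

*Step 1 (regret in terms of probe losses).* Use Assumption 3, Lemma 3, and the inequality $r^\gamma\le l+\nu_m^\gamma=l+Kq_m$. Averaged over $p\sim\Delta$, an MPC step at $t\in\mathcal D$ has
$$\|u_t-u_t^\star\|\le C\Big(\mu_t+q_{m_t}+\sum_{s=t}^{t+N-1}\epsilon_s^\gamma\Big).$$
A probe starts with probability $q_{m_t}$ and adds at most $N\operatorname{diam}(\mathcal U)$ to the sum in (5). The last $N$ steps add at most the same amount. Hence
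$$\mathbb E\big[\operatorname{Regret}_T^D\big]\le C\Big(1+\mathbb E\sum_{t\in\mathcal D}(\mu_t+q_{m_t})+\sum_{t=1}^T\epsilon_t^\gamma\Big).\tag{8}$$

*Step 2 (probe losses in terms of epochs).* Let $\bar l_t$ be the weighted loss of the sample from the probe started at $t$, and let $\bar l_t=0$ if none starts. Its conditional mean is $q_{m_t}\mu_t$. By Lemma 2(2),
$$\mathbb E\sum_{t\in\mathcal D}\mu_t=\mathbb E\sum_{t\in\mathcal D}\frac{\bar l_t}{q_{m_t}}\le\mathbb E\sum_{m=1}^n\frac{14K}{q_m}\le28K\,\mathbb E\sqrt{nT}.$$
Also, $\sum_{t\in\mathcal D}q_{m_t}\le\sqrt{nT}$.

*Step 3 (number of epochs).* Let $X$ be the sum over all probes of $\epsilon_s^2/q_{m_t}$, where $t$ is the starting time and $s$ is the sampled time. Conditioning as in Step 2,
$$\mathbb EX\le\sum_{t=1}^{T-N}\frac1N\sum_{s=t}^{t+N-1}\epsilon_s^2\le\mathcal E .$$
Define clean epochs using the sampled times, so that (7) holds again. By Lemma 2(3), a clean epoch $m$ contributes to $X$ at least
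$$\frac{K\nu_m^{2-\gamma}}{q_m}=K^{2/\gamma}\Big(\frac mT\Big)^{1/\gamma-1}.$$
This is nondecreasing in $m$, so $X\ge\gamma K^{2/\gamma}T(n_0/T)^{1/\gamma}$. By (7) and Jensen's inequality,
$$\mathbb E\sqrt{nT}\le\sqrt{(\kappa+1)T}+\frac TK\Big(\frac{\mathcal E}{\gamma T}\Big)^{\gamma/2}.$$

Finally, Hölder's inequality gives $\sum_t\epsilon_t^\gamma\le T^{1-\gamma/2}\mathcal E^{\gamma/2}$. Substitute these bounds into (8). ∎

### 10.5 Proof of Remark 1

We apply Theorem 2 of Sakaue (2026), with his parameter $\varepsilon=1$, to the convex losses $\|y_i-\Psi(z_i)\alpha\|$, after rescaling to the unit ball. It gives a deterministic learner with $\|\hat\alpha_i\|\le B$ such that, after any number of samples and for all $\|\alpha\|\le B$,
$$\sum_i\|y_i-\Psi(z_i)\hat\alpha_i\|\le20B\lceil\sqrt d\rceil+3\sum_i\|y_i-\Psi(z_i)\alpha\| .$$
Use this learner with zero dead zones and $\Gamma=\lceil\sqrt d\rceil^2$. The first term is then at most $5K$. Lemma 2(1) and (2) still hold, and Lemma 2(3) becomes $\sum_i\|y_i-\Psi^p(z_i)\alpha\|>K/3$.

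In Section 10.2, $n_0K$ is now at most three times the sum of the copy's errors. With (6) and (7), this proves the first claim.

In Section 10.4, redefine $X$ with $\epsilon_s$ in place of $\epsilon_s^2$. Then $\mathbb EX\le\sum_t\epsilon_t$ and $X\ge\frac K3n_0\sqrt{T/n}$. By (7), either $n\le2(\kappa+1)$ or $n_0\ge n/2$. Hence $\sqrt{nT}\le\sqrt{2(\kappa+1)T}+6X/K$, which proves the second claim. ∎

### 10.6 Proof of Theorem 3

In both parts we bound the expected regret for a random target. Some fixed target then attains the bound.

**Part (a).** Superscripts denote coordinates. Take $N=2$, $\tau=1$, $\mathcal U=[-1,1]$, $Q=\operatorname{diag}(1,0,1)$, $R=1$, and
$$x_{t+1}=(u_t,\ x_t^{(1)},\ x_t^{(2)}),\qquad x_1=0 .$$
MPC applies $\hat y^{(1)}_{t+1}/2$, clipped to $\mathcal U$, so $L_\pi=1/2$. The state stays in $[-1,1]^3$. The inputs of $\pi^\star$ do not depend on $x$, so $V_t^\star$ depends on $x$ through at most four squared differences. Assumptions 1–3 therefore hold with absolute constants whenever $\|y_t\|\le4$.

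Let $M_0=M/3$, $\delta\in(0,1]$, and $T_0\le T-3$. Let $\xi_1,\dots,\xi_{T_0}$ be independent uniform signs, and set $\xi_t=0$ for all other $t$. For a deterministic clock $i_t\in\{0,\dots,M_0-1\}$, define
$$y_t=(\delta\xi_{t-1},\ \delta i_t/M_0,\ \xi_{t-3}).$$

*Regret.* The total cost separates over the inputs. For $t\le T_0$, the terms involving $u_t=u$ are
$$u^2+(u-\delta\xi_t)^2+(u-\xi_t)^2=3u^2-2(1+\delta)\xi_tu+(1+\delta^2).$$
A causal input is independent of $\xi_t$, so its expected cost is at least $1+\delta^2$. The clairvoyant input $\delta\xi_t/2$ costs $1+\delta^2-\delta-\delta^2/4$. For $t>T_0$, the clairvoyant input is $0$, which is optimal. The expected regret is thus at least $T_0\delta$.

*Features.* For both $j=0,1$, use $W_i=I$ and the following $M$ cosine features:

- $M_0$ copies of $\sin(\pi y^{(1)}_{t-1}/(2\delta))$, which equals $y^{(3)}_{t+1}$;
- $M_0$ copies of $\sin(\pi y^{(1)}_{t}/(2\delta))$, which equals $y^{(3)}_{t+2}$;
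- $\cos(2\pi k\,y_t^{(2)}/\delta-\pi/4)$ for $k=0,\dots,M_0-1$.

Coefficients $\sqrt M/M_0$ on the appropriate copies represent $y^{(3)}_{t+1+j}$ exactly, with squared norm $3$.

The last group of features forms the scaled Hartley matrix $\mathsf H_{ik}=\cos(2\pi ik/M_0-\pi/4)$, which satisfies $\mathsf H^\top\mathsf H=(M_0/2)I$. So any vector-valued function $F(i_t)$ of the clock is represented with squared norm $6\sum_i\|F(i)\|^2$.

*Switching instance.* Take $\delta=M_0^{-1/2}$ and $T_0=(\kappa+1)M_0-1$. Let $i_t=(t-1)\bmod M_0$ for $t\le T_0+1$, and $i_t=M_0-1$ afterwards. Let the first $\kappa$ intervals have length $M_0$, and let the last contain the remaining times.

Within each interval, the first two coordinates of $y_{t+1+j}$ are a function $F(i_t)$. Indeed, a clock value repeats only for $t>T_0$, and there these coordinates are constant. Since $\|F(i)\|^2\le2\delta^2$, the total squared parameter norm is at most $3+12<B^2$. Thus $\mathcal E=0$, and the expected regret is at least
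$$T_0\delta\ge(\kappa+1)\sqrt{M/12}.$$

*Error instance.* For $\bar{\mathcal E}>0$, take $\delta=\sqrt{\bar{\mathcal E}/(2T)}$, $T_0=T-3$, and $i_t\equiv0$. Use one interval and represent only the third coordinate. Then $\mathcal E\le2T\delta^2=\bar{\mathcal E}$. As $T\ge6$, the expected regret is at least $\sqrt{T\bar{\mathcal E}/8}$.

The larger of the two bounds is at least their average, which proves (a). ∎

**Part (b).** Take $N=3$, $\tau=0$, $\mathcal U=\{0,1\}$, $Q=\operatorname{diag}(0,1)$, $R=1$, $x_1=y_1=0$, and $x_{t+1}=(u_t,0)$. For modes $\theta_t\in\{0,1\}$, with $\theta_0=\theta_1$, let
$$y_{t+1}=\begin{cases}(0,\ 2),&\theta_{t-1}=0,\\ (0,\ 1+\cos(\pi x_t^{(1)})),&\theta_{t-1}=1.\end{cases}$$
The features $1$ and $\cos(\pi x^{(1)})$ represent both modes with $\|\alpha\|\le4$.

The cost again separates over the inputs. For $t\le T-2$, the input $u_t=0$ costs $4$. The input $u_t=1$ costs $5$ if $\theta_t=0$, and $1$ if $\theta_t=1$. The policy $\pi^\star$ chooses the cheaper input, so each such step has nonnegative regret. The last two inputs contribute at least $-2$.

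Assumption 1 is clear. Assumption 2 holds because $x_t$ enters the cost-to-go only through two smooth terms. For Assumption 3, forecast errors of at most $0.1$ change the cost attributed to either first input by at most $0.41$. They cannot reverse a gap of $1$, so $L_\pi=10$ suffices.

Let $n_b=\lceil\kappa/2\rceil$ and $H=\lfloor\sqrt{(T-2)/n_b}\rfloor\ge1$. Divide the first $n_bH^2$ times into $n_b$ blocks, each consisting of $H$ windows of length $H$. Choose the modes independently in each block:

- With probability $1/2$, $\theta_t=0$ throughout the block.
- Otherwise, $\theta_t$ is $0$ before a uniformly chosen window, and $1$ from the start of that window to the end of the block.

After the last block, the mode stays unchanged. There are at most $2n_b-1\le\kappa$ switches.

Fix a block, and condition on the earlier blocks and on the controller's randomness. Consider the *null run*, in which $\theta_t=0$ throughout this block.

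If the null run uses $u=1$ in at least $H/2$ windows, the expected regret in the block is at least $\frac12\cdot\frac H2$.

Otherwise, with probability at least $1/4$, mode $1$ begins in a window in which the null run uses only $u=0$. That input gives the same observation in both modes. The controller therefore repeats the null run through the window and incurs regret $3H$.

In both cases the block contributes at least $H/4$ in expectation. The total is at least
$$\frac{n_bH}4-2\ge\frac18\sqrt{n_b(T-2)}-2\ge\frac1{12}\sqrt{\kappa(T-2)}-2.\qquad∎$$

### 10.7 Proof of Lemma 1

Consider one update, and mark the updated quantities with a prime. Put
$$\rho=r^{2-\gamma},\qquad\sigma=\psi^\top\Sigma\psi,\qquad D=\rho+\sigma .$$

*Step 1 (parameter error).* The Sherman–Morrison formula gives $\Sigma'^{-1}=\Sigma^{-1}+\psi\psi^\top/\rho$.

For any $\alpha$, let $\eta(\alpha)=r-\psi^\top(\alpha-\hat\alpha)$. This is the component of $y-\Psi(z)\alpha$ along the unit residual, so $|\eta(\alpha)|\le\|y-\Psi(z)\alpha\|$.

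The quadratic function $\|\alpha-\hat\alpha\|^2_{\Sigma^{-1}}+\eta(\alpha)^2/\rho$ has Hessian $2\Sigma'^{-1}$ and minimizer $\hat\alpha'$. Its minimum is $(\sigma+\rho)r^2/D^2=r^2/D$. Hence, for every $\alpha$,
$$\|\alpha-\hat\alpha'\|^2_{\Sigma'^{-1}}=\|\alpha-\hat\alpha\|^2_{\Sigma^{-1}}+\frac{\eta(\alpha)^2}\rho-\frac{r^2}D.\tag{9}$$

*Step 2 (trace potential).* Let $A=G^{1/2}\Sigma G^{1/2}$ and $\chi=G^{-1/2}\psi$. Since $\psi\psi^\top\preceq\Psi(z)^\top\Psi(z)\preceq G$, we have $\|\chi\|\le1$. Moreover, $\chi^\top A\chi=\sigma$ and $A'=A-A\chi\chi^\top A/D$.

The map $A\mapsto\operatorname{tr}A^\beta$ is concave on positive definite matrices, with gradient $\beta A^{\beta-1}$. Therefore
$$\frac{\operatorname{tr}A^\beta-\operatorname{tr}A'^\beta}{\beta}\ge\frac{\chi^\top A^{1+\beta}\chi}D\ge\frac{\sigma^{1+\beta}}D.\tag{10}$$
The last step is Jensen's inequality in an eigenbasis of $A$, with the missing mass $1-\|\chi\|^2$ placed at zero.

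For $\gamma=1$, we have $\beta=1$, and (10) also follows directly:
$$\operatorname{tr}(G\Sigma)-\operatorname{tr}(G\Sigma')=\frac{\langle\Sigma\psi,G\Sigma\psi\rangle}D\ge\frac{\sigma^2}D .$$
This computation and Step 1 are valid in a Hilbert space for trace-class $G\succeq0$.

*Step 3 (summation).* Since $r^2=\rho^{1+\beta}$,
$$\frac{r^2+\sigma^{1+\beta}}D\ge\frac{\max(\rho,\sigma)^{1+\beta}}{2\max(\rho,\sigma)}\ge\frac{\rho^\beta}2=\frac{r^\gamma}2 .$$
By (9) and (10), the nonnegative potential $\|\alpha-\hat\alpha\|_{\Sigma^{-1}}^2+\beta^{-1}\operatorname{tr}A^\beta$ changes by at most $\eta(\alpha)^2/\rho-r^\gamma/2$ per update.

For $\|\alpha\|\le B$, its initial value is at most $K+(B^2/K)^\beta\Gamma$. This is at most $2K$, because $K^{1+\beta}\ge B^{2\beta}\Gamma$. Summing over the updates proves the first claim.

For the second claim, sum (9) with $\alpha$ equal to the final $\hat\alpha$. This gives
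$$\frac K{B^2}\|\hat\alpha\|^2\le\sum_{i:\,l_i>0}\frac{r_i^2}{D_i}\le\sum_il_i.\qquad∎$$

### 10.8 Proof of Lemma 2

*Claim 1.* By Lemma 1, an active predictor has $\|\hat\alpha^p\|^2\le6B^2$.

*Claim 2.* By Claim 1, the residual of an active predictor is at most $4B$, so $\lambda l^p\le1$. Let $Z=\sum_{p\text{ active}}e^{-\lambda S^p}$, which starts at $P$. Since $e^{-a}\le1-a/2$ on $[0,1]$, each sample multiplies $Z$ by at most $\exp(-\frac\lambda2\sum_p\Delta^pl^p)$.

Just before the last sample considered, some predictor is active, so $Z\ge e^{-6\lambda K}$. The earlier samples therefore have weighted loss at most $12K+(2\ln P)/\lambda$. The last sample adds at most $1/\lambda$. Finally, $(2\ln P+1)/\lambda\le2K$.

*Claim 3.* In a completed epoch, every predictor accumulates a loss greater than $6K$. Lemma 1 then gives
$$\sum_{i:\,l_i^p>0}\frac{\|y_i-\Psi^p(z_i)\alpha\|^2}{r_i^{2-\gamma}}>K,$$
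where the sum runs over the updates made by predictor $p$. Each of these updates has $r_i>\nu_m$, which gives the claim. ∎

### 10.9 Proof of Lemma 3

By (2) and Lemma 2(1), the models $\hat h$ and $\bar h_s$ are $\Lambda$-Lipschitz with $\Lambda=3B\max_i\|w_i\|$. For a plan $v$ and $t\le s<t+N$, define
$$e_s=\|y_{s+1}-\hat y_{s+1}\|,\qquad a_s=\|\bar h_s(\hat z_s)-\hat h(\hat z_s)\|,\qquad r_s=\|y_{s+1}-\hat h(z_s)\|,$$
with all states evaluated at $v$. Let $e(v),a(v),r(v)$, and $\epsilon$ be the sums over $s$ of $e_s,a_s,r_s$, and $\epsilon_s$.

The robot's path is the same in the true and predicted rollouts, so $\|z_s-\hat z_s\|\le\sum_{k=t}^{s-1}e_k$. Write
$$y_{s+1}-\hat y_{s+1}=\big[h_s(z_s)-\bar h_s(z_s)\big]+\big[\bar h_s(z_s)-\bar h_s(\hat z_s)\big]+\big[\bar h_s(\hat z_s)-\hat h(\hat z_s)\big].$$
This gives the first inequality below. Adding and subtracting $\hat h(z_s)$ instead gives the second:
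$$|e_s-a_s|\le\epsilon_s+\Lambda\sum_{k=t}^{s-1}e_k,\qquad e_s\le r_s+\Lambda\sum_{k=t}^{s-1}e_k .$$
Put $\Lambda_N=(1+\Lambda)^N\ge1+N\Lambda$. Induction on the partial sums of $e_s$ gives the first two bounds below, and summation over $s$ gives the third:
$$e(v)\le\Lambda_N\big(a(v)+\epsilon\big),\qquad e(v)\le\Lambda_N\,r(v),\qquad a(v)\le\epsilon+\Lambda_N\,e(v).\tag{11}$$

For each $s$, the difference $\bar h_s(z)-\hat h(z)$ is a linear function of $\varphi(z)$. The spanner property therefore gives $a_s(v)\le\sum_{v'\in\mathcal V_t}a_s(v')$ for every plan $v$. Summing over $s$ and applying (11),
$$e(v)\le\Lambda_N\big(1+|\mathcal V_t|\big)\epsilon+\Lambda_N^3\sum_{v'\in\mathcal V_t}r(v').$$
The lemma follows from $\sum_se_s^\gamma\le Ne(v)^\gamma$, the subadditivity of $a\mapsto a^\gamma$, and $|\mathcal V_t|\le NP^2M$. ∎
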